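\documentclass{article}
\usepackage[letterpaper, margin=0.8in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ncov}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}

\title{Multi-bidder auctions and learning via Bregman transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A revenue-optimal auction depends on the distributions of the bidders' values, which the seller usually knows only through samples. For a single item the number of samples needed is well understood. We determine it for $n$ independent additive bidders and any fixed number $m\ge3$ of items, when each bidder's values are arbitrarily correlated across items. To come within $\epsilon$ of the optimal Bayesian incentive compatible revenue, $\Theta(n\,\epsilon^{-m})$ samples per bidder are necessary and sufficient, with no logarithmic gap. The auction solves one transport problem with Bregman cost for each bidder, under randomly chosen discounts, and runs in time polynomial in the number of samples. It is exactly truthful when bidders do not see each other's samples. When all $N$ samples per bidder are public, the gain from lying is $\tilde O(\sqrt{n/N})$.
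\end{abstract}

\section{Introduction}

Learning a mechanism from data differs from ordinary statistical learning, because the learned rule is applied to agents who respond to it. The basic example is revenue maximization. A seller has $m$ items and faces $n$ bidders. Bidder $i$ has a vector of values in $[0,1]^m$, drawn from an unknown distribution $P_i$ independently of the other bidders. The seller observes $N$ samples from each $P_i$ and wants to make the loss
\[
\OPT(P)-\EE[\text{revenue}],\qquad P=P_1\times\dots\times P_n,
\]
small for every $P$. Here $\OPT(P)$ is the revenue of the best Bayesian incentive compatible (BIC) auction designed with full knowledge of $P$. With one bidder, an auction is a menu of lotteries, and a menu is truthful under every distribution. With several bidders, what one bidder can expect to win depends on the distributions of all the others. The constraints must then be learned along with the objective.

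The usual approach estimates each $P_i$ in a probability metric, such as the Prokhorov or Wasserstein distance, optimizes for the estimate, and repairs the incentives. It is wasteful in two ways. First, moving values by $\delta$ can cost $\sqrt\delta$ in revenue. Values must therefore be resolved at scale $\epsilon^2$, which takes at least $\epsilon^{-2m}$ samples. Second, the error is charged in full to every bidder, although at most $m$ of them win anything. The resolution must then shrink with $n$, and a power of $n$ that grows with $m$ enters the bound.

A metric is not the natural cost for this problem. A bidder's utility is a convex function of her values, and her loss from being treated as another type is the Bregman divergence of that function. This divergence behaves on average like a squared distance, and it is small for a bidder who rarely wins.

We study two questions:
\begin{itemize}
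\item How many samples does a near-optimal multi-item auction require, as a function of the accuracy and of the number of bidders?
\item Can this number be attained without giving up exact incentive compatibility?
\end{itemize}

For every fixed $m\ge3$ we answer both.
\begin{itemize}
\item We construct an auction with loss $O((n/N)^{1/m})$ (Theorem \ref{upper}). It is ex post individually rational and runs in polynomial time. It is exactly BIC for bidders who know their own samples but not those of their competitors.
\item We prove a matching lower bound, which also allows a small violation of incentives (Theorem \ref{lower}). The sample complexity is thus $\Theta(n\,\epsilon^{-m})$. Its dependence on the number of bidders is linear, as it is for one item.
\item We show that the same auction is $\tilde O(\sqrt{n/N})$-BIC when all samples are public (Theorem \ref{public}). This follows from an exact, distribution-free law for the cells of an empirical matching.
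\end{itemize}

\subsection{Related Work}

\paragraph{Learning Single-Item Auctions.}
Cole and Roughgarden \cite{CR} formulate the sample model. They ask for tight bounds, and for bounds beyond the single-item setting. Guo, Huang and Zhang \cite{GHZ} settle the single-item case, where $\tilde\Theta(n/\epsilon^2)$ samples per bidder are needed for values in $[0,1]$.

\paragraph{Learning Multi-Item Auctions.}
Dughmi, Han and Nisan \cite{DHN} show that correlated values force a sample size exponential in $m$, even with one bidder. For independent items, Gonczarowski and Weinberg \cite{GW} learn an approximately BIC auction from polynomially many samples. The closest work to ours is that of Brustle, Cai and Daskalakis \cite{BCD}, who treat several bidders and correlated items through robustness in Prokhorov distance. Cai, Oikonomou, Velegkas and Zhao \cite{COVZ} give an exactly BIC transformation, with sample access, that is robust in Wasserstein distance. Both guarantees lose at least the square root of the distance for each bidder. For unrestricted distributions they lead to sample bounds no better than $(n/\epsilon)^{2m}$.

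\paragraph{Replicas and Surrogates.}
Matching a bidder and her ``replicas'' to ``surrogates'' is due to Hartline, Kleinberg and Malekian \cite{HKM}; see also \cite{BH}. Daskalakis and Weinberg \cite{DW} and Rubinstein and Weinberg \cite{RW} add a uniform discount to preserve revenue. We keep this architecture. The random discounts, the accompanying weights and surcharges, and the analysis are what we add.

\paragraph{Transport and Convexity.}
We use the Wasserstein-Bregman divergence of Guo, Hong and Yang \cite{GHY}, and their decomposition of it into an inner-product transport problem and terms that depend only on the marginals. Transport with Bregman costs appears earlier in \cite{CJ}. Chizat et al.\ \cite{Chizat} combine transport duality with the metric entropy of convex functions to bound empirical transport costs. Our Lemma \ref{offset} is a chaining bound with a negative offset, in the spirit of \cite{LRS}. In online contract design, Ai, Simchi-Levi and Zhong \cite{ASZ} also use the monotonicity of best responses to obtain a sharp exponent.

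\section{Background}

Throughout, $\X=[0,1]^m$, $|g|$ is the $\ell_1$ norm of $g$, and $\mu f=\int f\,d\mu$. We assume $m\ge3$ until Section \ref{discussion}. The letters $c$ and $C$ denote positive constants that depend only on $m$.

\subsection{Auctions and Samples}

An auction maps reported types to payments and to random bundles $A_1,\dots,A_n\in\{0,1\}^m$, with each item given at most once. A bidder of type $x\in\X$ has utility $\ip{A_i}{x}$ minus her payment. The auction is \emph{ex post individually rational} if a truthful bidder never has negative utility.

\begin{definition}
Let $g_i(x)\in\X$ and $p_i(x)$ be the expected bundle and payment of bidder $i$ when she reports $x$ and the others report types drawn from $P$. The auction is \emph{individually rational} (IR) if $\ip{g_i(x)}{x}\ge p_i(x)$ for all $i$ and $x$. The \emph{defect} of bidder $i$ is
\[
\gamma_i=\sup_{x,x'\in\X}\big\{\ip{g_i(x')-g_i(x)}{x}-p_i(x')+p_i(x)\big\}.
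\]
The auction is \emph{BIC} if all defects vanish. $\OPT(P)$ is the supremum of the expected revenue over BIC and IR auctions.
\end{definition}

In this supremum we may assume $p_i\ge0$. Indeed, if $\inf p_i=-d<0$, every type has utility at least $d$, so all payments of bidder $i$ can be raised by $d$. Every auction satisfies the supply bound
\begin{equation}\label{supply}
\sum_{i=1}^n P_i|g_i|\le m .
\end{equation}
If the $P_i$ have explicitly given finite supports, an optimal auction can be computed and run in polynomial time \cite{CDW}.

\begin{definition}\label{learning}
A \emph{learning auction} does not know $P$, and receives iid samples from each $P_i$ in addition to the reports. Here $g_i$, $p_i$ and $\gamma_i$ are computed conditionally on the samples from $P_i$. The average is over the types and samples of the other bidders and the coins of the auction. The learning auction is \emph{$\gamma$-truthful} if, for every $P$, it is IR and $\EE\gamma_i\le\gamma$ for all $i$. It is \emph{truthful} if this holds with $\gamma=0$.
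\end{definition}

If samples are past bids, this says that each bidder knows her own history. Since the defect is convex in $(g_i,p_i)$, a bound on the expected defect given \emph{all} samples implies the same bound in the sense of Definition \ref{learning}.

\subsection{Menus and Bregman Divergence}

A \emph{menu} is a family of entries $(g_j,p_j)$ with $g_j\in\X$ and $p_j\ge0$. The null entry $(g_0,p_0)=(0,0)$ is always available. Keeping the $g_j$ fixed, we write the utility under prices $q=(q_j)$ as
\[
U[q](x)=\max\Big\{0,\ \sup_j\big(\ip{g_j}{x}-q_j\big)\Big\}.
\]
The notation $q+\epsilon|g|$ stands for the prices $q_j+\epsilon|g_j|$. A menu with $N$ entries \emph{fits} the types $y_1,\dots,y_N$ if $\ip{g_j}{y_j}-p_j=U[p](y_j)$ for all $j$. In that case $p_j\le|g_j|$, and $g_j$ is a subgradient of the convex function $U[p]$ at $y_j$ \cite{Rochet}. In a BIC and IR auction, the entries $(g_i(y_j),p_i(y_j))$ fit $y_1,\dots,y_N$.

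\begin{definition}
Let a menu fit $y_1,\dots,y_N$, and let $\phi=U[p]$. The \emph{Bregman divergence} from $x$ to $y_j$ is
\[
D_\phi(x,y_j)=\phi(x)-\phi(y_j)-\ip{g_j}{x-y_j}=\phi(x)-\ip{g_j}{x}+p_j .
\]
The \emph{Wasserstein-Bregman divergence} between the empirical distributions of $x_1,\dots,x_N$ and $y_1,\dots,y_N$ is $W_{D_\phi}=\min_J\frac1N\sum_kD_\phi(x_k,y_{J_k})$, where $J$ ranges over permutations.
\end{definition}

Only the inner product in $D_\phi$ depends on the matching, so an optimal coupling is a matching of maximum surplus. In these terms, the discount argument of \cite{DW,RW} reads as follows.

\begin{proposition}\label{uniform}
Offer one copy of each entry at price $(1-s)p_j$, where $0<s\le1$. Choose a partial matching of $x_1,\dots,x_N$ to entries with maximum total utility. Then the unsold entries satisfy $\sum_{j\text{ unsold}}p_j\le NW_{D_\phi}/s$.
\end{proposition}

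\begin{proof}
The total utility is at most $\sum_k\phi(x_k)+s\sum_{j\text{ sold}}p_j$. The optimal coupling achieves $\sum_k\phi(x_k)-NW_{D_\phi}+s\sum_jp_j$.
\end{proof}

This bounds the loss per bidder by about $s+W_{D_\phi}/s$, which is not enough for our purpose. Even for a two-point distribution, $W_{D_\phi}$ can be of order $N^{-1/2}$, so the bound cannot beat $N^{-1/4}$. We also need an estimate that holds for menus chosen from the data and that improves when $\sum_j|g_j|$ is small.

\paragraph{Entropy of Convex Functions.}
Let $\Ncov(\alpha,\F)$ be the covering number of $\F$ in the supremum norm. Let $\K$ be the class of convex functions $\X\to[0,1]$ that are $1$-Lipschitz for the $\ell_\infty$ norm. Bronshtein \cite{Bronshtein} proved that
\begin{equation}\label{bron}
\log\Ncov(\alpha,\K)\le C\alpha^{-m/2},\qquad 0<\alpha\le1 .
\end{equation}

\section{Main Results}

\subsection{Concentration over Menus}

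For $\alpha,\epsilon\in(0,1]$, let
\[
H_\epsilon(\alpha)=\begin{cases}\alpha^{-m/2},&\alpha\ge\epsilon,\\ \epsilon^{-m/2}\big(1+\log(\epsilon/\alpha)\big),&\alpha<\epsilon.\end{cases}
\]
This is nonincreasing in $\epsilon$. Call a class $\F$ of functions \emph{$(B,\epsilon)$-tame} if its members are bounded by $B$ in absolute value and $\log\Ncov(B\alpha,\F)\le CH_\epsilon(\alpha)$ for all $\alpha\in(0,1]$. The sum or difference of a $(B_1,\epsilon_1)$-tame class and a $(B_2,\epsilon_2)$-tame class is $(B_1+B_2,\min\{\epsilon_1,\epsilon_2\})$-tame, with the two constants added. A map that fixes $0$ and is $\Lambda$-Lipschitz in the supremum norm sends a $(B,\epsilon)$-tame class to a $(\Lambda B,\epsilon)$-tame class. Tame classes are separable, so the suprema below are measurable.

We first approximate menus, allowing each price to move in proportion to the size of its allocation.

\begin{lemma}\label{sandwich}
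For each $\epsilon\in(0,1]$ there is an $(m,\epsilon)$-tame class $\C_\epsilon$ with the following property. For every menu $(g_j,q_j)$, some $\psi\in\C_\epsilon$ satisfies
\[
U[q+\epsilon|g|]\le\psi\le U[q].
\]
\end{lemma}

\begin{proof}
Take an $(\epsilon/4)$-net of $\K$ inside $\K$, and replace each member $f$ by $(f-\epsilon/4)_+$. By \eqref{bron}, this gives $\K_\epsilon\subset\K$ with $\log|\K_\epsilon|\le C\epsilon^{-m/2}$, such that every $u\in\K$ has some $f\in\K_\epsilon$ with $u-\epsilon/2\le f\le u$. Put $t_k=m2^{-k}$ and
\[
\C_\epsilon=\Big\{\sup_{k\ge0}t_kf_k:\ f_0,f_1,\ldots\in\K_\epsilon\Big\}.
\]
Given a menu, let $U_k$ be the utility from the entries with $t_k/2<|g_j|\le t_k$. Then $U_k/t_k\in\K$. Choose $f_k\in\K_\epsilon$ with $U_k-\epsilon t_k/2\le t_kf_k\le U_k$. Since $t_k/2<|g_j|$ for these entries, $\psi=\sup_kt_kf_k$ satisfies both inequalities.

To cover $\C_\epsilon$ at radius $m\alpha$, drop the indices with $2^{-k}\le\alpha$ and approximate every other $f_k$ within $2^k\alpha$. The logarithm of the number of choices is at most
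\[
C\sum_{k\ge0}\min\{2^{-k}/\alpha,\ 1/\epsilon\}^{m/2}\le CH_\epsilon(\alpha).\qedhere
\]
\end{proof}

Call random points $\xi_1,\dots,\xi_N$ \emph{$\mu$-regular} if
\begin{equation}\label{regular}
\EE\exp\Big(\sum_kf(\xi_k)\Big)\le\exp\big(N\mu f+3N\mu f^2\big)\qquad\text{whenever }\|f\|_\infty\le\tfrac12 .
\end{equation}
An iid sample from $\mu$ is $\mu$-regular, because $e^t\le1+t+t^2$ for $|t|\le1$.

We need one more example. Let $\hat P$ be the empirical distribution of $Y_1,\dots,Y_N$, which are iid from $P$. Let the $\xi_k$ be conditionally iid from $\hat P\times\omega$, where $\omega$ is a fixed distribution. Then the $\xi_k$ are $(P\times\omega)$-regular. To see this, put $\bar f(x)=\int(e^{f(x,\ell)}-1)\,\omega(d\ell)$. The left side of \eqref{regular} is at most $\EE\exp(\sum_j\bar f(Y_j))\le\exp(NP(\bar f+\bar f^2))$. Now use $e^t-1\le t+t^2$ and $(e^t-1)^2\le2t^2$ for $|t|\le1/2$.

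\begin{lemma}\label{offset}
Let $\F$ be $(B,\epsilon)$-tame, let $\xi_1,\dots,\xi_N$ be $\mu$-regular, and let $\theta\in(0,1]$. There is a random variable $Z\ge0$ with $\EE Z\le CB\epsilon^{1-m/2}/\theta$ such that
\[
\Big|\sum_kf(\xi_k)-N\mu f\Big|\le\theta N\mu|f|+Z\qquad\text{for all }f\in\F .
\]
\end{lemma}

\begin{proof}
Let $\alpha_i=2^{-i}B$ and $f_0=0$. For $i\ge1$, take the center $\tilde f$ nearest to $f$ in a minimal $\alpha_i$-cover, and put $f_i=\operatorname{sign}(\tilde f)(|\tilde f|-\alpha_i)_+$. At every point, $f_i$ lies between $0$ and $f$, and within $2\alpha_i$ of $f$. Hence $f=\sum_{i\ge1}d_i$, where $d_i=f_i-f_{i-1}$ satisfies $|d_i|\le\min\{|f|,4\alpha_i\}$. There are at most $\Ncov(\alpha_i,\F)^2$ possible functions $d_i$.

Fix positive weights $w_i$ with sum one, and define
\[
Z_i=\max_{d_i}\Big(\Big|\sum_kd_i(\xi_k)-N\mu d_i\Big|-\theta w_iN\mu|d_i|\Big)_+ .
\]
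The asserted inequality holds with $Z=\sum_iZ_i$. For $\lambda_i=\theta w_i/(12\alpha_i)$ we have $\|\lambda_id_i\|_\infty\le1/3$ and $3\lambda_i^2\mu d_i^2\le\lambda_i\theta w_i\mu|d_i|$. Applying \eqref{regular} to $\pm\lambda_id_i$ gives $\EE e^{\lambda_iZ_i}\le1+2\Ncov(\alpha_i,\F)^2$. By Jensen's inequality,
\[
\EE Z_i\le\frac{CB}{\theta w_i}\,2^{-i}H_\epsilon(2^{-i}).
\]
Take $w_i$ proportional to $(2^{-i}H_\epsilon(2^{-i}))^{1/2}$. Since $m\ge3$, these numbers decay geometrically on both sides of $2^{-i}=\epsilon$, and their sum is at most $C\epsilon^{1/2-m/4}$. The bound on $\EE Z$ follows.
\end{proof}

\textit{Remark}: The bound on $\EE Z$ does not depend on $N$. This is what will make the sample complexity linear in $n$.

\subsection{Matching with Random Discounts}

Fix an integer $L\ge0$. For $\ell=0,\dots,L$, let $s_\ell=2^{-\ell}$, and write $\eta=s_L$. Let $\omega$ be the probability distribution on $\{0,\dots,L\}$ with $\omega_\ell$ proportional to $3^\ell$. Because $2<3<2^{m-1}$, summing geometric series gives
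\begin{equation}\label{geom}
\omega_L\ge\frac23,\qquad\sum_\ell\omega_\ell s_\ell\le3\eta,\qquad\sum_\ell\frac{s_\ell^{1-m}}{\omega_\ell}\le6\eta^{1-m}.
\end{equation}

\begin{definition}\label{sale}
Consider a menu with $N$ entries, and $N$ participants with types $x_k$ and levels $\ell_k$. The \emph{reserve} of entry $j$ at level $\ell$ is
\[
r^\ell_j=(1-s_\ell)p_j+3s_\ell^2|g_j| .
\]
The \emph{sale} chooses a permutation $J$ that maximizes $\sum_kw_{kJ_k}$, where
\[
w_{kj}=\frac{\big(\ip{g_j}{x_k}-r_j^{\ell_k}\big)_+}{s_{\ell_k}} .
\]
Participant $k$ is \emph{served} if $w_{kJ_k}>0$. The \emph{proceeds} are $R=\sum_{k\text{ served}}r^{\ell_k}_{J_k}$.
\end{definition}

Most participants get the smallest discount $\eta$ and the largest weight. A few get larger discounts and smaller weights, so the matching can move them far at little cost. They absorb the imbalance between two samples at the coarser scales. The surcharge $3s_\ell^2|g_j|$ keeps them from displacing participants who would pay more.

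\begin{theorem}\label{resale}
Let $P$ be a distribution on $\X$. Suppose that $y_1,\dots,y_N$ are $P$-regular and that $(x_1,\ell_1),\dots,(x_N,\ell_N)$ are $(P\times\omega)$-regular. There is a random variable $Z$ with $\EE Z\le C\eta^{1-m}$ such that, simultaneously for all menus that fit $y_1,\dots,y_N$,
\[
R\ge\sum_jp_j-76\,\eta\sum_j|g_j|-Z .
\]
\end{theorem}

\begin{proof}
Write $G=\sum_j|g_j|$. Let $j(k)=J_k$ if $k$ is served, and $j(k)=0$ otherwise.

\emph{Step 1: Duality.} The served participants form a maximum-weight partial matching for the weights $(\ip{g_j}{x_k}-r_j^{\ell_k})/s_{\ell_k}$. By linear programming duality there are $b_1,\dots,b_N\ge0$, which we extend by $b_0=0$, such that
\[
\sum_kw_{kJ_k}=\sum_jb_j+\sum_k\frac{U[r^{\ell_k}+s_{\ell_k}b](x_k)}{s_{\ell_k}} .
\]
Moreover, entry $j(k)$ attains the maximum in the $k$-th term. If $k$ is served, then with $j=j(k)$ and $s=s_{\ell_k}$,
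\[
w_{kj}=p_j-s|g_j|+\frac{\ip{g_j}{x_k}-p_j-2s^2|g_j|}{s}\le r_j^{\ell_k}+\frac{U[p+2s^2|g|](x_k)}{s},
\]
where we used $p_j\le|g_j|$. Since utilities are nonnegative, it follows that
\begin{equation}\label{dual}
R\ge\sum_jb_j+\sum_ku_{\ell_k}(x_k),\qquad u_\ell=\frac{U[r^\ell+s_\ell b]-U[p+2s_\ell^2|g|]}{s_\ell}.
\end{equation}

\emph{Step 2: Approximation.} By Lemma \ref{sandwich}, choose $\psi_\ell,\chi_\ell\in\C_{s_\ell^2}$ with
\[
U[r^\ell+s_\ell b+s_\ell^2|g|]\le\psi_\ell\le U[r^\ell+s_\ell b],\qquad U[p+2s_\ell^2|g|]\le\chi_\ell\le U[p+s_\ell^2|g|].
\]
Put $h_\ell=(\psi_\ell-\chi_\ell)/s_\ell$. Then $h_\ell\le u_\ell$, and $h_\ell$ lies in a $(2m/s_\ell,s_\ell^2)$-tame class that depends on neither the menu nor the data. At level $0$ all these prices are at least $|g_j|$, so $h_0=0$. For every $x$ and every $j\in\{0,\dots,N\}$,
\begin{equation}\label{hlow}
h_\ell(x)\ge p_j-b_j-4s_\ell|g_j|-\frac{U[p+s_\ell^2|g|](x)-\ip{g_j}{x}+p_j}{s_\ell}.
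\end{equation}
At $x=y_j$ the last numerator is nonpositive, because the menu fits. Thus $h_L(y_j)\ge p_j-b_j-4\eta|g_j|$, and \eqref{dual} gives
\begin{equation}\label{reduce}
R\ge\sum_jp_j-4\eta G+\sum_kh_{\ell_k}(x_k)-\sum_jh_L(y_j).
\end{equation}

\emph{Step 3: Comparison of levels.} Consider the Bregman cost of entry $j$ under the prices $p+2\eta^2|g|$,
\[
D_j(x)=U[p+2\eta^2|g|](x)-\ip{g_j}{x}+p_j+2\eta^2|g_j|\ge0 .
\]
If $\ell_k=L$ and $j=j(k)$, then by Step 1,
\[
h_L(x_k)\le u_L(x_k)=p_j-b_j-\eta|g_j|-D_j(x_k)/\eta .
\]
For $\ell<L$ we have $s_\ell^2\ge2\eta^2$, so the numerator in \eqref{hlow} is at most $D_j(x)$. Hence
\[
h_\ell(x_k)\ge p_j-b_j-4s_\ell|g_j|-D_j(x_k)/\eta .
\]
Subtract, and recall that each entry is sold at most once:
\begin{equation}\label{levels}
\sum_{k:\,\ell_k=L}(h_L-h_\ell)_+(x_k)\le4s_\ell G .
\end{equation}
The function $(x,\ell')\mapsto1\{\ell'=L\}(h_L-h_\ell)_+(x)$ lies in a fixed $(C/\eta,\eta^2)$-tame class. Apply Lemma \ref{offset} with $\theta=1/2$, and use \eqref{levels} and $\omega_L\ge2/3$. We obtain
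\begin{equation}\label{onesided}
NP(h_L-h_\ell)_+\le12s_\ell G+Z'_\ell,\qquad\EE Z'_\ell\le C\eta^{1-m}.
\end{equation}

\emph{Step 4: Summation over levels.} For $1\le\ell\le L$, let $f_\ell=h_\ell-h_{\ell-1}$. It lies in a fixed $(C/s_\ell,s_\ell^2)$-tame class. Since $h_0=0$,
\[
h_{\ell_k}(x_k)=\sum_{\ell=1}^L1\{\ell_k\ge\ell\}f_\ell(x_k),\qquad h_L(y_j)=\sum_{\ell=1}^Lf_\ell(y_j).
\]
Apply Lemma \ref{offset} to the $\ell$-th term of each sum, with $\theta=\omega_\ell/8$. This gives
\[
\sum_kh_{\ell_k}(x_k)-\sum_jh_L(y_j)\ge N\sum_{\ell<L}\omega_\ell P(h_\ell-h_L)-\frac N4\sum_{\ell=1}^L\omega_\ell P|f_\ell|-Z'',
\]
where $\EE Z''\le C\sum_\ell s_\ell^{1-m}/\omega_\ell\le C\eta^{1-m}$ by \eqref{geom}. We have $|f_\ell|\le|h_\ell-h_L|+|h_{\ell-1}-h_L|$ and $\omega_\ell+\omega_{\ell+1}=4\omega_\ell$. Therefore the right side is at least
\[
N\sum_{\ell<L}\omega_\ell P\big(h_\ell-h_L-|h_\ell-h_L|\big)-Z''=-2N\sum_{\ell<L}\omega_\ell P(h_L-h_\ell)_+-Z''.
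\]
By \eqref{onesided} and \eqref{geom}, this is at least $-72\eta G-Z$, where $Z=Z''+2\sum_{\ell<L}\omega_\ell Z'_\ell$. The variable $Z$ does not depend on the menu. Substituting in \eqref{reduce} proves the theorem.
\end{proof}

\subsection{The Learning Auction}

We first describe how to run an auction designed for one distribution on bidders from another. Let $M$ be a BIC and IR auction for $Q=Q_1\times\dots\times Q_n$, with expected bundles $g_i$ and expected payments $p_i\ge0$. For each bidder $i$ we are given \emph{surrogates} $y_{i1},\dots,y_{iN}$ and $N-1$ further types, called \emph{replicas}. The \emph{transfer} of $M$ is the following auction.
\begin{enumerate}
\item For each $i$, hold the sale of Definition \ref{sale} with the menu $(g_i(y_{ij}),p_i(y_{ij}))_j$. Participant $1$ has the reported type of bidder $i$, and the other participants are her replicas. Levels are iid from $\omega$. Each participant also draws a uniform vector of secondary weights in $[0,1]^N$, and ties are broken by total secondary weight. Let $j_i$ be the entry matched to bidder $i$.
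\item Run the allocation rule of $M$ on $(y_{1j_1},\dots,y_{nj_n})$. A served bidder receives the bundle $A_i$ of her surrogate. An unserved bidder receives nothing and pays nothing.
\item In the sale of bidder $i$, let $V_j$ be the maximum weight of a matching of the replicas to the entries other than $j$. If her level is $\ell$, put
\[
t_j=r_j^\ell+s_\ell\big(\max_{j'}V_{j'}-V_j\big).
\]
If she reported $x$ and is served with entry $j$, she pays $t_j\ip{A_i}{x}/\ip{g_i(y_{ij})}{x}$.
\end{enumerate}

\begin{lemma}\label{transfer}
Suppose that the surrogates of bidder $i$ are either iid from $Q_i$ or a fixed list with empirical distribution $Q_i$. Suppose that her type and replicas are iid from some $Q_i'$, independently of the surrogates, and that different bidders are independent. Then the transfer is ex post individually rational. It is BIC for $Q'$, even conditionally on the bidder's own surrogates and replicas. Its expected revenue is at least $\frac1N\sum_i\EE R_i$, where $R_i$ denotes the proceeds of the $i$-th sale.
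\end{lemma}

\begin{proof}
Under truthful reporting the participants of a sale are exchangeable, and the chosen permutation is almost surely unique. So $j_i$ is uniform given the surrogates, and the $y_{ij_i}$ are independent with laws $Q_i$. Consequently, if the others are truthful, a bidder served with entry $j$ has expected bundle $g_j=g_i(y_{ij})$ and expected payment $t_j$.

The prices $t_j$ do not depend on her report $x$. Her entry maximizes $w_{1j}+V_j$, or equivalently
\[
\big(\ip{g_j}{x}-r_j^\ell\big)_+-s_\ell\big(\max_{j'}V_{j'}-V_j\big).
\]
The subtracted term is nonnegative and vanishes for some $j$. So the maximum equals $U[t](x)$. If she is served, it is attained by her entry, and if she is unserved, it is zero. She therefore receives the best option for type $x$ in the menu $(g_j,t_j)$, and truthful reporting is optimal. A served bidder has $0\le t_j\le\ip{g_j}{x}$ and $\ip{g_j}{x}>0$, so her payment lies in $[0,\ip{A_i}{x}]$. Finally, $t_j\ge r_j^\ell$, and by exchangeability her expected payment is at least $\EE R_i/N$.
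\end{proof}

\begin{theorem}\label{upper}
For all $N\ge n$ there is a truthful, ex post individually rational learning auction that uses at most $2N$ samples per bidder and satisfies, for every $P$,
\[
\EE[\mathrm{revenue}]\ge\OPT(P)-C\Big(\frac nN\Big)^{1/m}.
\]
Its running time is polynomial in the size of its input.
\end{theorem}

\begin{proof}
Choose $L$ with $(n/N)^{1/m}\le\eta<2(n/N)^{1/m}$. Let $\hat P_i$ be the empirical distribution of the first $N$ samples from $P_i$, and let $\hat P=\prod_i\hat P_i$. Compute an optimal auction $\hat M$ for $\hat P$. The learning auction is the transfer of $\hat M$, with these $N$ samples as surrogates and $N-1$ further samples as replicas. Besides $\hat M$, it requires only maximum-weight matchings.

Apply Lemma \ref{transfer} conditionally on $\hat P$, with $Q=\hat P$ and $Q'=P$. It gives truthfulness and individual rationality. Theorem \ref{resale} applies to each sale, although the menu depends on the surrogates. Summing over bidders and using \eqref{supply} for $\hat M$,
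\begin{equation}\label{half1}
\EE[\mathrm{revenue}]\ge\EE\,\OPT(\hat P)-76m\eta-\frac{Cn}{N}\eta^{1-m}.
\end{equation}

To bound $\EE\,\OPT(\hat P)$, we transfer in the opposite direction. Let $M$ be any BIC and IR auction for $P$ with $p_i\ge0$. Draw fresh surrogates iid from $P_i$ and replicas iid from $\hat P_i$. By Lemma \ref{transfer}, for each value of $\hat P$ the transfer of $M$ is a BIC and IR auction for $\hat P$. Its revenue is therefore at most $\OPT(\hat P)$. The participants of the $i$-th sale are conditionally iid from $\hat P_i\times\omega$, and hence $(P_i\times\omega)$-regular. Theorem \ref{resale} and \eqref{supply} give, after taking the supremum over $M$,
\begin{equation}\label{half2}
\EE\,\OPT(\hat P)\ge\OPT(P)-76m\eta-\frac{Cn}{N}\eta^{1-m}.
\end{equation}
Combine \eqref{half1} and \eqref{half2}, and use $n/N\le\eta^m$.
\end{proof}

\subsection{Lower Bound}

The hard distributions are perturbations of an equal-revenue distribution. Each bidder has nonzero values with probability $1/(2n)$, so only about $N/n$ of her samples are informative. Bidders still collide with constant probability, and we arrange that competition matters only among $m$ special types whose probabilities are known.

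\begin{theorem}\label{lower}
Let $N\ge n$ and $0\le\gamma\le1/4$. For every $\gamma$-truthful learning auction with $N$ samples per bidder, there is a $P$ such that
\[
\EE[\mathrm{revenue}]\le\OPT(P)-c\Big(\frac nN\Big)^{1/m}+C\sqrt\gamma .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: The distributions.} Let $\Delta$ be the probability simplex in $\RR^m$, with vertices $e_1,\dots,e_m$ and barycenter $v_0$. Write types as $x=v/\tau$ with $v\in\Delta$ and $\tau\in[1,3]$. Such a type ranks menu entries by $\ip gv-\tau p$. Using the first $m-1$ coordinates of $v$, we regard $z=(v,\tau)$ as a point of $\RR^m$.

Let $E=E'\times[2-\beta,2+\beta]$ be the cube of side $2\beta$ centered at $z_0=(v_0,2)$, where $\beta>0$ is a small constant depending on $m$. Let $\nu$ be the uniform distribution on $E'$. Divide $E$ into $K=(2\beta/h)^m$ cubes $E_k=E_k'\times[\tau_k,\tau_k+h]$ of side $h$, and put $\rho=\nu(E'_k)=(h/2\beta)^{m-1}$. Let $\kappa_k$ equal $1$ on the half of $E_k$ with smaller $\tau$, equal $-1$ on the other half, and vanish elsewhere.

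Let $q=1/(2n)$. For $\sigma\in\{\pm1\}^K$, the distribution $P_\sigma$ has mass $1-q$ at $0$ and mass $q/(3m)$ at each $e_a$. Its remaining part is, in the coordinates $(v,\tau)$,
\[
\frac q3\Big(1+\sum_k\sigma_k\kappa_k\Big)\,\nu(dv)\,d\tau\qquad\text{on }E'\times[1,3].
\]
We take $P_i=P_{\sigma^i}$, with $\sigma^1,\dots,\sigma^n$ independent and uniform.

For a function $W(v,\tau)$, let $T_k(W)$ be the average over $v\in E'_k$ of
\[
W(v,\tau_k)-2W(v,\tau_k+h/2)+W(v,\tau_k+h).
\]
If $W$ is Lipschitz, integration in $\tau$ gives
\begin{equation}\label{identity}
\iint(-\partial_\tau W)\Big(1+\sum_k\sigma_k\kappa_k\Big)d\nu\,d\tau=\int\big(W(v,1)-W(v,3)\big)d\nu+\rho\sum_k\sigma_kT_k(W).
\end{equation}
Finally, let $R^*=m\big(1-(1-\frac q{3m})^n\big)$. This is the expected number of items $a$ for which some bidder has type $e_a$.

\emph{Step 2: A seller who knows $P$.} Fix a smooth function $\Psi\le0$ with compact support in $(0,1)^m$ that is negative at the center and has Hessian of operator norm at most $1$. Let $z_k$ be the lowest corner of $E_k$. On $E$ define the convex function
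\[
\Phi_\sigma(z)=\frac58-\frac\tau4+\|z-z_0\|_2^2+h^2\sum_k\sigma_k\Psi\Big(\frac{z-z_k}h\Big).
\]
Since the coordinates of $v$ sum to one, each tangent plane of $\Phi_\sigma$ can be written as $\ip gv-\tau p$. Here every coordinate of $g$ is $5/8+O(\beta)$ and $p=1/4+O(\beta)$. Form a menu from these pairs, the null entry, and the bundle of all items at price $1/2$. Let $W_\sigma(v,\tau)$ be the maximum of $\ip gv-\tau p$ over this menu. For small $\beta$,
\[
W_\sigma=\Phi_\sigma\text{ on }E,\qquad W_\sigma(v,1)=\tfrac12,\qquad W_\sigma(v,3)=0\qquad(v\in\Delta).
\]

Let $\bar g=3R^*/(nq)$. This is the probability that a bidder of type $e_a$ wins a uniform lottery among all bidders of that type, and $\bar g\ge1/2$. Offer bidder $i$ the menu for $\sigma^i$ with all allocations and prices halved, together with the entries $(\bar ge_a,\bar g-1/4)$ for $a=1,\dots,m$. Type $e_a$ gets utility $1/4$ from the $a$-th new entry and no more elsewhere, so we let it choose that entry. No other type in the support prefers a new entry, because
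\[
\bar gv_a-\tau(\bar g-\tfrac14)\le\tfrac12\big(1-\tfrac\tau2\big)\qquad\text{for }\tau\ge1 .
\]
These menus can be implemented together. Item $a$ goes to a uniformly random bidder among those who chose the $a$-th new entry, if there are any. A halved entry is delivered only when all other bidders chose the null entry. That event has probability at least $1/2$, so the promised expected allocation can be met exactly. The resulting auction is BIC and IR.

Almost every type $(v,\tau)$ pays $-\frac12\partial_\tau W_\sigma$. By \eqref{identity}, the expected payment of a bidder with signs $\sigma$ is
\[
\frac q3\Big(\bar g+\frac\rho2\sum_k\sigma_kT_k(\Phi_\sigma)\Big).
\]
We have $T_k(\Phi_\sigma)=h^2/2+\sigma_kc_0h^2$, where $c_0=-2\int\Psi(\cdot,\frac12)>0$. Also $\rho K=2\beta/h$. Averaging over the signs and summing over bidders,
\begin{equation}\label{informed}
\EE\,\OPT(P)\ge R^*+\frac{\beta c_0}6h .
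\end{equation}

\emph{Step 3: Payments in the learning auction.} Fix $i$, and condition on the samples of bidder $i$ and the signs of the other bidders. This determines $g=g_i$, $p=p_i$ and $\gamma_i$, with no further dependence on $\sigma^i$. Type $0$ pays at most $0$ by IR. To bound the payments of the other types, we may raise all prices by $(-\inf p)_+$, so that $p\ge0$. Let $u$ be the utility function of the menu $(g(x),p(x))_{x\in\X}$. Then $\ip{g(x)}x-p(x)\ge u(x)-\gamma_i$ for all $x$.

For $\tau\ge1/2$, put $W(v,\tau)=\max\{0,\sup_x(\ip{g(x)}v-\tau p(x))\}$. This function is convex, and it equals $\tau u(v/\tau)$ for $\tau\ge1$. Entries with price above $2$ never contribute. Hence $\pi=-\partial_\tau W$, taken from the right, lies in $[0,2]$ and is nonincreasing in $\tau$. For $x=v/\tau$ with $\tau\in[1,3]$, and for $0<s\le1/2$,
\[
W(v,\tau-s)\ge\ip{g(x)}v-(\tau-s)p(x)\ge W(v,\tau)-3\gamma_i+sp(x).
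\]
Thus $p(x)\le\pi(v,\tau-s)+3\gamma_i/s$. We also have
\begin{gather*}
\int_1^3\big(\pi(v,\tau-s)-\pi(v,\tau)\big)d\tau\le2s,\qquad p(e_a)\le\ip{g(e_a)}{e_a}-W(e_a,1)+\gamma_i,\\
\int W(v,1)\,d\nu\le\frac1m\sum_aW(e_a,1).
\end{gather*}
The last inequality holds by convexity, since $\nu$ has mean $v_0$. Combining these with \eqref{identity} and $W\ge0$, the expected payment of bidder $i$ is at most
\begin{equation}\label{learner}
\frac q3\Big(\frac1m\sum_a\ip{g(e_a)}{e_a}+\rho\sum_k\sigma_k^iT_k(W)+4s+\frac{7\gamma_i}s\Big).
\end{equation}
The expectation of $\frac q{3m}\ip{g_i(e_a)}{e_a}$ is the probability that bidder $i$ has type $e_a$ and receives item $a$. So the first terms of \eqref{learner}, summed over bidders, have expectation at most $R^*$.

\emph{Step 4: The value of the samples.} The mass of a cube does not depend on its sign. Hence $\sigma_k^i$ has conditional mean zero unless $E_k$ contains one of the samples $x_1,\dots,x_N$ of bidder $i$. Let $F_u$ be the function on $\X$ that equals $T_k(W)$ on the types in $E_k$ and vanishes outside $E$. Since $T_k(W)\ge0$,
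\[
\EE\sum_k\sigma_k^iT_k(W)\le\EE\sum_{j=1}^NF_u(x_j).
\]
The quantity $T_k(W)$ is at most $h/2$ times the average of $\pi(v,\tau_k)-\pi(v,\tau_k+h)$ over $E'_k$. Its sum along a column of cubes in the $\tau$ direction is therefore at most $h$, and so $P_iF_u\le qh^2$.

The map $u\mapsto F_u$ extends to a linear map on bounded continuous functions, of norm at most $12$. Put $\delta=(n/N)^{1/m}$ and suppose $h\le\delta$. Lemma \ref{sandwich} gives $\psi\in\C_{\delta^2}$ with $\|u-\psi\|_\infty\le m\delta^2$. Then $|F_u-F_\psi|\le C\delta^2$, and both functions vanish outside a fixed set of probability at most $q$. Apply Lemma \ref{offset} with $\theta=1$ to the class $\{F_\psi:\psi\in\C_{\delta^2}\}$, conditionally on the signs. This gives
\[
\EE\sum_jF_u(x_j)\le CqN(h^2+\delta^2)+C\delta^{2-m}\le C\delta^{2-m}.
\]
Now sum \eqref{learner} over bidders, and take $s=\sqrt\gamma$, or $s\to0$ if $\gamma=0$:
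\[
\EE[\mathrm{revenue}]\le R^*+Ch\,(h/\delta)^{m-2}+C\sqrt\gamma .
\]
Choose $h\in[c_1\delta/2,c_1\delta]$ with $2\beta/h$ an integer, where $c_1$ is a small constant. Since $m\ge3$, the middle term is then at most half of the gain in \eqref{informed}. The theorem holds on average over the signs, and hence for some choice of them.
\end{proof}

Theorems \ref{upper} and \ref{lower} together determine the sample complexity.

\begin{corollary}
Fix $m\ge3$. For all $n\ge1$ and $0<\epsilon\le c$, the smallest number of samples per bidder with which a truthful learning auction has loss at most $\epsilon$ for every $P$ is $\Theta(n\,\epsilon^{-m})$. The same holds for $\epsilon^2$-truthful learning auctions.
\end{corollary}

\subsection{Public Samples}

In \cite{GW,BCD}, the learned auction is fixed once the samples are drawn, and approximate incentive compatibility is required with high probability. To meet this requirement, we publish all samples, together with the levels and secondary weights of the replicas. Given these data, the entry matched to a bidder is no longer uniform. Its conditional distribution nevertheless has a universal law.

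The bijection in the next proof is known in the theory of matching fields \cite{SZ,LS}. We include a short argument for it.

\begin{lemma}\label{dirichlet}
Fix a menu with $N$ entries, and let the participants of the sale be iid. Let $\lambda_j$ be the probability that participant $1$ is matched to entry $j$, given the other participants. Then $(\lambda_1,\dots,\lambda_N)$ is uniformly distributed on the probability simplex.
\end{lemma}

\begin{proof}
Draw $N-1+K$ iid participants. Add a sufficiently small multiple of the secondary weights to the weights. Almost surely, every assignment problem below then has a unique optimum, which agrees with our tie-breaking. For a set $S$ of $N-1$ participants and $k\notin S$, let $J(k\mid S)$ be the entry of $k$ in the optimal matching of $S\cup\{k\}$. Let $\operatorname{hist}(S)\in\mathbb Z_{\ge0}^N$ count the values of $J(k\mid S)$ over all $k\notin S$. We claim that $\operatorname{hist}$ is injective.

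Let $\Gamma_j$ be the optimal matching of $S$ onto the entries other than $j$, and let $V_j$ be its weight. Take any fractional assignment of $S$ that fills each entry to $1-1/N$. Adding a row with all coordinates $1/N$ makes it doubly stochastic. By Birkhoff's theorem, its weight is at most $\frac1N\sum_jV_j$. So the average of the $\Gamma_j$ is an optimal fractional assignment.

By duality, there are prices $b\in\RR^N$ at which every $\Gamma_j$ gives each $k\in S$ an entry that maximizes $w_{k\cdot}-b$. It follows that $V_j+b_j$ does not depend on $j$. Therefore $J(k\mid S)$, which maximizes $w_{kj}+V_j$, also maximizes $w_{kj}-b_j$. Thus $\Gamma_j$, extended by $J(\cdot\mid S)$, is the optimal assignment of all participants with loads $\operatorname{hist}(S)+\mathbf 1-e_j$. These $N$ assignments are determined by $\operatorname{hist}(S)$. A participant outside $S$ has the same entry in all of them. A participant in $S$ does not, because $\Gamma_j$ avoids $j$. This proves the claim.

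There are $\binom{N-1+K}K$ sets $S$, and equally many vectors in $\mathbb Z_{\ge0}^N$ with sum $K$. So $\operatorname{hist}$ is a bijection. By exchangeability, $\operatorname{hist}(S)$ is uniform for a fixed $S$. Hence, for every such vector $d$,
\[
\frac{K!}{\prod_jd_j!}\,\EE\prod_j\lambda_j^{d_j}=\binom{N-1+K}K^{-1}.
\]
These are the moments of the uniform distribution on the simplex, and they determine it.
\end{proof}

\begin{theorem}\label{public}
Let $0<\delta<1$. With probability at least $1-\delta$, conditionally on the published data, every defect of the auction in Theorem \ref{upper} is at most
\[
m\sqrt{\frac{2n\log(2nmN/\delta)}N}.
\]
\end{theorem}

\begin{proof}
Condition on the surrogates, which fixes $\hat M$. The vectors $\lambda^1,\dots,\lambda^n$ of the $n$ sales are independent, and uniform on the simplex by Lemma \ref{dirichlet}.

For $f\in[0,1]^N$, the centered moment generating function of $\ip\lambda f$ is convex in $f$, so it is largest at some $f\in\{0,1\}^N$. For such $f$, the variable $\ip\lambda f$ is either constant or $\mathrm{Beta}(k,N-k)$. This distribution is sub-Gaussian with variance proxy $1/(4(N+1))$ \cite{MA}.

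Let $\tilde g_{ij}$ be the expected bundle of bidder $i$ under entry $j$, given the published data. Each coordinate of $\tilde g_{ij}$ is the average of a fixed $[0,1]$-valued function under the product of the $\lambda^{i'}$, $i'\ne i$. The mean of $\tilde g_{ij}$ is $g_i(y_{ij})$. Revealing the $\lambda^{i'}$ one at a time shows that each coordinate is sub-Gaussian with variance proxy $n/(4N)$. By a union bound, with probability at least $1-\delta$,
\[
\max_{i,j}\|\tilde g_{ij}-g_i(y_{ij})\|_\infty\le\zeta:=\sqrt{\frac{n\log(2nmN/\delta)}{2N}}.
\]
A bidder of type $x$ who reports $x'$ and is served with entry $j$ has expected utility $\ip{\tilde g_{ij}}{x-\vartheta x'}$, where $\vartheta\in[0,1]$ is the fraction of her reported value that she pays. Replacing $\tilde g_{ij}$ by $g_i(y_{ij})$ changes this by at most $m\zeta$. After the replacement, truthful reporting is optimal by the proof of Lemma \ref{transfer}. So the defect is at most $2m\zeta$.
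\end{proof}

\section{Discussion}\label{discussion}

\subsection{Consequences and Variants}

\begin{itemize}
\item With public samples, $O(n\epsilon^{-m})+\tilde O(n\gamma^{-2})$ samples per bidder give expected loss $\epsilon$ and defects at most $\gamma$ with high probability. Take $\gamma=\epsilon^2$ and failure probability $\epsilon^2$. Theorem \ref{lower} then shows that this is optimal up to logarithmic factors for every $m\ge4$, among ex post individually rational auctions with nonnegative payments.

\item The revenue and incentive guarantees use only two properties of the feasible allocations: any bidder's share can be discarded, and the supply bound \eqref{supply} holds. Suppose instead that $A_i\in[0,1]^m$ is a vector of features of the outcome, with $\sum_i|A_i|\le\Lambda$, and that shares can still be discarded. The same proof gives loss $C(\Lambda\eta+n\eta^{1-m}/N)$. For $\Lambda N\ge n$, the best choice of $\eta$ makes this $C\Lambda^{1-1/m}(n/N)^{1/m}$. The exponent is thus set by the dimension of the types, whatever the number of goods.

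\item For $m=2$, the last sum in Lemma \ref{offset} has about $\log(2/\epsilon)$ terms of equal size, and the lemma holds with $\EE Z\le CB\log^2(2/\epsilon)/\theta$. With $\omega_\ell$ proportional to $2^\ell$, the proof of Theorem \ref{upper} gives loss $C(L\eta+nL^3/(\eta N))$ for $L\ge1$. For $N\ge2n$ and the best choice of $\eta$, this is $O(\sqrt{n/N}\log^2(N/n))$. So $\tilde O(n/\epsilon^2)$ samples suffice for two correlated items, as they do for one.
\end{itemize}

\subsection{Future Work}

We have not determined the logarithmic factors for $m=2$, where the proof of Theorem \ref{lower} does not apply. We have also not tracked how the constants depend on $m$. For public samples and $m=3$, the term $n\gamma^{-2}$ dominates at $\gamma=\epsilon^2$, and we do not know whether it is necessary. Finally, Theorem \ref{resale} uses the dimension only through the entropy of convex functions. It would be interesting to find a version that adapts to structure in the distribution, such as the graphical models of \cite{BCD}.

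\end{document}
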